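# AN EXACT CRITERION FOR WELL-POSEDNESS IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous convex functional is minimized over a closed convex set in a reflexive Banach space. The functional and the set are both approximated by convex data in the sense of Mosco, under uniform coercivity or boundedness. Pointwise convergence of the costs is required only on a translate $D$ of a continuously embedded Banach space $Y$. We give a condition on the position of the constraint sets relative to $D$ which is sufficient for the optimal values to converge for all such approximations of a given cost. If $Y$ is weakly compactly generated (e.g., separable or reflexive), the condition is also necessary, and it determines the worst possible upper limit of the values. We also characterize the sequences of constraint sets for which no pointwise convergence is needed.

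**Key words:** extremum problems, Mosco convergence, pointwise convergence, constraint qualifications, reflexive spaces.

## 1. INTRODUCTION

Let $f$ be a convex functional and $K$ a convex set in a real reflexive Banach space $X$. We study the problem

$$\inf\{f(x)\mid x\in K\}=f^* \tag{1}$$

and its approximations

$$\inf\{f_n(x)\mid x\in K_n\}=f_n^*,\qquad n\in N=\{1,2,\dots\}. \tag{2}$$

In infinite dimensions, Mosco convergence of $f_n$ to $f$ and of $K_n$ to $K$ does not imply $f_n^*\to f^*$, even for continuous and uniformly coercive costs.

Several additional hypotheses have been proposed. Lucchetti [1] used uniform convergence of the costs, and Zolezzi [2] used continuous convergence of constraint functionals. Lepp ([3], Theorem 1) assumed that $f_n\to f$ at every point of $X$ and that a solution $x^*$ of (1) belongs to $K_n$ for all large $n$. He obtained the convergence of values, and the optimality of weak limit points of solutions, without regularization. Other conditions come from theorems on the convergence of sums of convex functionals [4–8]. These are all sufficient conditions.

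In this paper we look for the exact condition. We prescribe the set $D=a+Y$ on which the costs converge pointwise, where $Y$ is a Banach space continuously embedded in $X$. Thus $D$ may be the whole space, a space of smoother functions, a closed affine subspace, or a single point. We call a point of $K$ *accessible* if, near this point, the sets $K_n$ either meet thin tubes around finite dimensional parts of $D$, or are seen from these tubes under a cone which is solid up to finitely many directions.

Under the standing assumptions of Section 2, the cost of any accessible point bounds $\limsup f_n^*$ from above. For weakly compactly generated $Y$ these bounds, taken along subsequences, are the only ones valid for all approximations of $f$ (Theorem 1). In that case a problem with a unique solution is stable exactly when its solution is accessible. Theorem 1 of [3] is contained in the case $D=X$. Theorem 2 describes when pointwise convergence can be omitted altogether. Section 3 gives an application to operator constraints.

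## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR CONVERGENCE OF VALUES AND SOLUTIONS

The letters $M,M',M_k$ denote infinite subsets of $N$, and $B$ is the closed unit ball of $X$. A *polytope* is the convex hull of a nonempty finite set. We fix a Banach space $Y\subset X$ with $\|y\|\le\|y\|_Y$, possibly $Y=\{0\}$, and a point $a\in X$. Put $D=a+Y$, and let $Q$ be the closure in $X$ of the unit ball of $Y$. The set $Q\subset B$ is convex, symmetric and weakly compact, and $\max_Q p=\|p|_Y\|_{Y^*}$ for $p\in X^*$.

**Definition 1** (see [9]). *The sets $K_n$ converge to $K$ in the sense of Mosco if every point of $K$ is a norm limit of points $x_n\in K_n$, $n\in N$, and every weak limit of points $x_n\in K_n$, $n\in M$, lies in $K$. The functionals $f_n$ epiconverge to $f$ if*

1) *$\liminf f_n(x_n)\ge f(x)$ whenever $x_n\rightharpoonup x$ weakly, $n\in M$;*

2) *every $x\in X$ has a recovery sequence, i.e., a sequence $x_n\to x$ with $f_n(x_n)\to f(x)$.*

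Throughout this section we assume:

**A1)** the sets $K,K_n$ are nonempty, closed and convex, and $K_n\to K$ in the sense of Mosco;

**A2)** the functional $f:X\to R$ is continuous and convex;

**A3)** the sets $K_n$ are uniformly bounded, or $f$ is coercive.

**Definition 2.** *A sequence of proper lower semicontinuous convex functionals $f_n:X\to R\cup\{+\infty\}$ is an approximation of $f$ if it epiconverges to $f$ and every sequence $x_n\in K_n$, $n\in M$, with $\sup f_n(x_n)<\infty$ is bounded. It is a $D$-approximation if, in addition, $f_n(x)\to f(x)$ for all $x\in D$.*

The boundedness requirement follows from either alternative used in [3], uniform boundedness of the sets or uniform coercivity of the costs. By A3), it holds automatically if $f_n\ge f$.

The following standard fact reduces everything to an upper estimate of the values.

**Proposition 1.** *For every approximation, $\liminf f_n^*\ge f^*$. If $f_n^*\to f^*$, then problems (2) have solutions for large $n$, these solutions are uniformly bounded, and all their weak limit points solve (1).*

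*Proof.* For each real $c$, the weakly closed sets $K_n\cap\{f_n\le c\}$ are uniformly bounded for large $n$. If $f_n^*<c$ for $n\in M$, then (2) therefore has solutions for large $n\in M$, and they are bounded. Any weak limit $x$ of a subsequence of them satisfies $x\in K$ and $f(x)\le c$. Both assertions follow. ∎

**Definition 3.** *Let $\varepsilon>0$, and let $A_n$ be uniformly bounded closed convex sets, nonempty for large $n$. They are $\varepsilon$-linked (to $D$) along $M$ if there are polytopes $E\subset D$ and $P\subset X$ such that, for each large $n\in M$, either*

$$A_n\cap(E+\varepsilon Q)\ne\emptyset \tag{3}$$

*or*

$$B\subset\overline{\operatorname{cone}}\,(A_n-E-\varepsilon Q)+P. \tag{4}$$

*A point $x\in K$ is accessible along $M$ if, for every $\varepsilon>0$, the sets $K_n\cap(x+\varepsilon B)$ are $\varepsilon$-linked along $M$.*

Accessibility does not involve the costs. By enlarging $P$, we may and shall take it symmetric.

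**Theorem 1.** *Let A1)–A3) hold and let $\lambda\in R$. Consider the statements:*

a) *every $M$ contains a set $M'$ along which some $x\in K$ with $f(x)\le\lambda$ is accessible;*

b) *$\limsup f_n^*\le\lambda$ for every $D$-approximation of $f$;*

c) *$\limsup f_n^*\le\lambda$ for every $D$-approximation of the form $f_n(x)=f(x)+q_n(x-a)^2$, $q_n\in X^*$.*

*Then a) $\Rightarrow$ b) $\Rightarrow$ c). If $Y$ is weakly compactly generated, the three statements are equivalent.*

*In particular, if a) holds with $\lambda=f^*$, then for every $D$-approximation $f_n^*\to f^*$, and all weak limit points of solutions of (2) solve (1).*

We need five lemmas. In Lemmas 1–3 the sets $A_n$ are as in Definition 3.

**Lemma 1.** *Put $Z_n=A_n-E-\varepsilon Q$. The alternative "(3) or (4)" is equivalent to*

$$p\in X^*,\ \ \min_{Z_n}p>0\quad\Longrightarrow\quad\|p\|\le\max_P p. \tag{5}$$

*Linked sets remain linked when the sets or $\varepsilon$ are enlarged. If finitely many sequences $\{A_n^i\}$ are $\varepsilon$-linked along $M$, so is each convex combination $\{\sum_i t_iA_n^i\}$.*

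*Proof.* The set $Z_n$ is convex and weakly compact. If $0\in Z_n$, then both (3) and (5) hold.

Otherwise there is $p_0$ with $\min_{Z_n}p_0>0$. Adding small multiples of $p_0$, we see that (5) is equivalent to $\|p\|\le\max_Pp$ for all $p$ that are nonnegative on $Z_n$. By the separation theorem and the symmetry of $P$, this is (4).

The statement on enlargement is clear from (5). For the last statement, let $E$ and $P$ be the convex hulls of the unions of the corresponding polytopes. If $\sum t_i\min_{A_n^i}p>\max_{E+\varepsilon Q}p$, then $\min_{A_n^i}p>\max_{E+\varepsilon Q}p$ for some $i$, and (5) for this $i$ applies. ∎

The next lemma localizes the linking property in norm, although the sets need not be norm compact.

**Lemma 2.** *Let $A_n$ be $\varepsilon$-linked along $M$ with polytopes $E,P$, and let $d_n=\operatorname{dist}(0,Z_n)$. Then*

$$A_n\cap(E+\varepsilon Q+d_nP)\ne\emptyset\quad\text{for large }n\in M. \tag{6}$$

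*Moreover, there are $M'\subset M$ and a weak limit $z$ of points $u_n\in A_n$, $n\in M'$, such that the sets $A_n\cap(z+3\varepsilon B)$ are $\varepsilon$-linked along $M'$.*

*Proof.* If $d_n=0$, then (6) is clear. Suppose that $d_n>0$ and $Z_n\cap d_nP=\emptyset$. There is a functional $p$ of norm one with $\min_{Z_n}p>d_n\max_Pp\ge0$. By (5), $\max_Pp\ge1$. Thus $\min_{Z_n}p>d_n$, contrary to the definition of $d_n$. This proves (6).

Choose
$$u_n=y_n+\varepsilon b_n+w_n\in A_n,\qquad y_n\in E,\quad b_n\in Q,\quad w_n\in d_nP.$$
The numbers $d_n$ are bounded. Hence, along some $M'$, the points $y_n+w_n$ converge in norm and the points $b_n$ converge weakly. Then $u_n\rightharpoonup z$ with $\limsup\|u_n-z\|\le2\varepsilon$. Fix $\theta\in(0,1)$ such that $\theta\operatorname{diam}A_n\le\varepsilon/2$ for all $n$. For large $n\in M'$,
$$A_n':=(1-\theta)u_n+\theta A_n\subset A_n\cap(z+3\varepsilon B).$$

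It suffices to verify (5), with a multiple of $P$, for the sets $Z_n'=A_n'-E-\varepsilon Q$. Note that $Z_n'\supset(1-\theta)w_n+\theta Z_n$. If $d_n=0$, then $0\in Z_n'$ and there is nothing to prove.

Let $d_n>0$ and $\min_{Z_n'}q>0$, and put $\kappa=\max_Pq\ge0$. Then
$$\theta\min_{Z_n}q>-(1-\theta)q(w_n)\ge-\kappa d_n .$$
Take $p_n$ of norm one with $\min_{Z_n}p_n=d_n$. The functional $\theta q+\kappa p_n$ has a positive minimum on $Z_n$. With $R=\max_{x\in P}\|x\|$, condition (5) gives
$$\theta\|q\|-\kappa\le\|\theta q+\kappa p_n\|\le\theta\kappa+\kappa R.$$
Thus $\|q\|\le\theta^{-1}(2+R)\max_Pq$, as required. ∎

We shall use two classical facts. The dual ball of a weakly compactly generated space, with its weak\* topology, is homeomorphic to a weakly compact subset of a Banach space [10]. In such a compact space, and hence in a finite product of them, every point of the closure of a subset is the limit of a sequence from that subset (see [11]).

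**Lemma 3.** *Let $a=0$ and let $Y$ be weakly compactly generated. If $A_n$ are not $\varepsilon$-linked along $N$, there are $M$ and $q_n\in X^*$, $n\in M$, such that*

$$\min_{A_n}q_n=1,\qquad \max_Qq_n\le1/\varepsilon,\qquad q_n\to0\ \text{ on }Y,\qquad q_n/\|q_n\|\to0\ \text{ on }X, \tag{7}$$

*both convergences being pointwise. Put $q_n=0$ for $n\notin M$. Then $f+tq_n^2$ is a $D$-approximation of $f$ for each $t>0$.*

*Proof.* Let $E\subset Y$ and $P\subset X$ be symmetric polytopes. For infinitely many $n$ there is a functional $q$ violating (5). Its minimum on $A_n$ is positive, so after scaling
$$1=\min_{A_n}q>\max_Eq+\varepsilon\max_Qq,\qquad \max_P q<\|q\|.$$
Collect the triples $(q|_Y,\ q/\|q\|,\ 1/n)$ so obtained, for all $E$ and $P$. They lie in $\varepsilon^{-1}B_{Y^*}\times B_{X^*}\times[0,1]$, and their weak\* closure contains the origin. Hence a sequence of these triples converges to the origin. Passing to strictly increasing indices $n$, we get (7).

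The functionals $f+tq_n^2\ge f$ converge to $f$ on $Y$. They satisfy part 1) of Definition 1, since $f$ is weakly lower semicontinuous. Finally, for every $x\in X$,
$$\operatorname{dist}(x,\operatorname{Ker}q_n)=|q_n(x)|/\|q_n\|\to0,\qquad n\in M.$$
As $f$ is continuous, this supplies recovery sequences. ∎

**Lemma 4.** *Let $\{f_n\}$ be an approximation, $x\in K$, $r>0$, and $f_n^*>\mu>f(x)$ for $n\in M$. For large $n\in M$ there are affine functionals $\ell_n=q_n+c_n$, $q_n\in X^*$, such that $\ell_n\le f_n$ on $X$, $\ell_n\ge\mu$ on $K_n\cap(x+rB)$, and*

$$\|q_n\|\to\infty,\qquad q_n/\|q_n\|\to0\ \text{ pointwise on }X,\qquad c_n/\|q_n\|\to0. \tag{8}$$

*Proof.* For large $n$ the set $A_n=K_n\cap(x+rB)$ is nonempty and weakly compact. Separate $A_n\times\{\mu\}$ strongly from the epigraph of $f_n$. A nonvertical hyperplane gives $\ell_n$ directly. A vertical one gives a continuous affine functional which is nonpositive on $\operatorname{dom}f_n$ and at least $1$ on $A_n$. In that case, add a large multiple of it to any continuous affine minorant of $f_n$.

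Take $x_n\in A_n$ with $x_n\to x$, and a recovery sequence $z_n\to z$ for an arbitrary $z\in X$. Then
$$q_n(z_n-x_n)\le f_n(z_n)-\mu\to f(z)-\mu .$$
For $z=x$ the limit is negative while $z_n-x_n\to0$, so $\|q_n\|\to\infty$. Dividing by $\|q_n\|$, we get $\limsup q_n(z-x)/\|q_n\|\le0$ for all $z$, which is the second relation in (8). The third follows from
$$\mu-q_n(x_n)\le c_n\le f_n(z_n)-q_n(z_n).\qquad ∎$$

The last lemma is the familiar uniform boundedness principle for convex functionals.

**Lemma 5.** *Let $f_n$ be lower semicontinuous and convex, $a_n\in X$, and $\limsup f_n(a_n+y)<\infty$ for every $y\in Y$. Then there are $\delta>0$ and $k\in N$ such that $f_n\le k$ on $a_n+\delta Q$ for $n\ge k$.*

*Proof.* The closed convex symmetric sets $\{y\in Y\mid f_n(a_n\pm y)\le k\text{ for all }n\ge k\}$ cover $Y$. By Baire's theorem, one of them contains a ball of $Y$ centred at the origin. Lower semicontinuity extends the bound to the closure of this ball in $X$. ∎

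*Proof of Theorem 1.* After a translation we may assume $a=0$. The implication b) $\Rightarrow$ c) is trivial.

**a) $\Rightarrow$ b).** Suppose that a $D$-approximation satisfies $f_n^*>\mu:=\lambda+3\eta$ for $n\in M$, where $\eta>0$. Shrinking $M$, we may assume that a point $x\in K$ with $f(x)\le\lambda$ is accessible along $M$. Take $\ell_n=q_n+c_n$ from Lemma 4 with $r=1$. By Lemma 5, $\ell_n\le k$ on $\delta Q$ for large $n$. In particular, $c_n\le k$.

*Case 1: the numbers $c_n$ are unbounded below.* Pass to a subsequence with $c_n\to-\infty$. Put $\varepsilon=\min\{1,\delta/4\}$, and let $E,P$ be the polytopes given by accessibility. For $y\in E$ and $b\in Q$,
$$\ell_n(y+\varepsilon b)=\tfrac12\ell_n(2y)+\tfrac14\ell_n(4\varepsilon b)+\tfrac14c_n .$$
The first term is uniformly bounded above, since $\ell_n\le f_n$ and $f_n$ converges at the vertices of $2E$. The second term is at most $k/4$. Thus $\ell_n\to-\infty$ uniformly on $E+\varepsilon Q$, while $\ell_n\ge\mu$ on $K_n\cap(x+\varepsilon B)$. By (5), $\|q_n\|\le\max_Pq_n$ for large $n$. This contradicts (8).

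*Case 2: the numbers $c_n$ are bounded.* Then $\max_Qq_n\le(k-c_n)/\delta\le R$ for some $R$. Let $(q,c)$ be a weak\* cluster point of the sequence $(q_n|_Y,c_n)$ in $Y^*\times R$. Pointwise convergence of $f_n$ on $Y$ gives $q+c\le f$ on $Y$.

By the Hahn–Banach theorem with the convex majorant $f-c$, the functional $q$ extends linearly to $X$ so that $\ell:=q+c\le f$ on $X$. The extension is continuous, because it is bounded above near the origin. Also $\max_Qq\le R$.

Choose $\varepsilon\in(0,1]$ with $2R\varepsilon\le\eta$ and $\varepsilon\|q\|\le\eta$, and take the corresponding polytopes $E,P$. On $K_n\cap(x+\varepsilon B)$ we have
$$\ell_n-\ell\ge\mu-f(x)-\eta\ge2\eta .$$
For infinitely many $n$, we have $\ell_n-\ell<\eta$ at all vertices of $E$, and hence $\ell_n-\ell<2\eta$ on $E+\varepsilon Q$. For large $n$ of this kind, (5) gives
$$\|q_n-q\|\le\max_P(q_n-q).$$
Dividing by $\|q_n\|$ and using (8), we obtain $1\le0$. This proves b).

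**c) $\Rightarrow$ a).** For $k\in N$ put
$$A_n^k=K_n\cap\{f\le\lambda+1/k\}.$$
By A3), these sets are uniformly bounded. By c) with $q_n=0$, they are nonempty for large $n$.

We claim that for each $k$ they are $1/k$-linked along $N$. Otherwise take $q_n$ from Lemma 3. Since $f$ is bounded below on bounded sets, there is $t>0$ with $f+t\ge\lambda+1$ on all the sets $A_n^k$. For infinitely many $n$ we then have $f+tq_n^2\ge\lambda+1/k$ on the whole of $K_n$, contrary to c).

Let $M$ be given. Apply Lemma 2 successively for $k=1,2,\dots$. We obtain $M\supset M_1\supset M_2\supset\cdots$ and a bounded sequence $z_k\in K$ with $f(z_k)\le\lambda+1/k$, such that the sets $K_n\cap(z_k+3k^{-1}B)$ are $1/k$-linked along $M_k$. Choose a diagonal set $M'\subset M$ with every $M'\setminus M_k$ finite, and let $x$ be a weak limit point of $\{z_k\}$. Then $x\in K$ and $f(x)\le\lambda$.

Fix $\varepsilon>0$. By Mazur's theorem there is a finite convex combination $\sum t_kz_k$, using only indices $k\ge6/\varepsilon$, within $\varepsilon/2$ of $x$. Hence
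$$\sum_kt_k\bigl(K_n\cap(z_k+3k^{-1}B)\bigr)\subset K_n\cap(x+\varepsilon B).$$
By Lemma 1, the sets on the right are $\varepsilon$-linked along $M'$. So $x$ is accessible along $M'$, and a) holds.

The last assertion of the theorem follows from Proposition 1. ∎

**Corollary 1.** *Let $Y$ be weakly compactly generated and let (1) have a unique solution $x^*$. Then $f_n^*\to f^*$ for every $D$-approximation if and only if $x^*$ is accessible along $N$.*

*Proof.* Sufficiency is contained in Theorem 1. Let $a=0$, and suppose that for some $\varepsilon$ the sets $K_n\cap(x^*+\varepsilon B)$ are not $\varepsilon$-linked along $N$. Take $M$ and $q_n$ from Lemma 3. For any polytopes $E\subset Y$, $P\subset X$ and large $n\in M$,
$$\max_{E+(\varepsilon/2)Q}q_n<1,\qquad\max_Pq_n<\|q_n\|.$$
Thus (5) fails with $\varepsilon/2$ in place of $\varepsilon$, and $x^*$ is not accessible along any $M'\subset M$. So a) fails for $\lambda=f^*$, and therefore b) fails. ∎

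In several cases accessibility takes a simple form.

**Corollary 2.** 1) *If $Y=X$, every point of $K$ is accessible along $N$.*

2) *If $Y$ is dense in $X$, deleting alternative (4) from Definition 3 gives an equivalent definition.*

3) *Let $D=\{x\}$ with $x\in K$, and let the closed affine hull of each $K_n$ have infinite codimension. Then $x$ is accessible along $M$ if and only if $x\in K_n$ for all large $n\in M$.*

*Proof.* 1) Condition (3) holds with $E=\{x\}$.

2) Choose a symmetric polytope $P'\subset Y$ with $P\subset P'+\frac12B$. Then (5) remains valid with $2P'$ in place of $P$. By (6), condition (3) holds with the polytope $E+2(\sup d_n)P'\subset D$.

3) Here $E=\{x\}$ and $Q=\{0\}$. The right-hand side of (4) lies in a subspace of infinite codimension, so only (3) can occur. ∎

**Remark 1.** Let $K_n=K$, and let $Y$ be reflexive and dense in $X$. Then $Q\subset Y$, and the accessible points form the closure of $K\cap D$. By Theorem 1, the supremum of $\limsup f_n^*$ over all $D$-approximations equals $\inf_{K\cap D}f$. In this case the worst error is exactly a gap of Lavrentiev type.

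**Example.** Let $X=\ell^2$ with unit vectors $e_n$, let $K=D=\{0\}$, and let $f(x)=\|x\|^2$. For
$$K_n=n^{-1}(2e_1+B),$$
condition (4) holds with $P=[-2e_1,2e_1]$. So the values converge for every $D$-approximation, although $0\notin K_n$ for all $n$. One such approximation is
$$f_n(x)=\|x\|^2+n^2\langle x,e_n\rangle^2,$$
which does not converge to $f$ at the point $(1/j)_{j\in N}$. For the congruent sets $K_n=n^{-1}(2e_n+B)$, the same costs give $f_n^*\ge1$.

We now turn to the case where the translate of $Y$ is not known in advance. The relevant condition is that, for some $\rho>0$ and some polytope $P$,

$$\rho B\subset K_n+Q+P\quad\text{for all large }n. \tag{9}$$

**Theorem 2.** *Let A1)–A3) hold, with $Y$ arbitrary.*

1) *If (9) holds, then $f_n^*\to f^*$ for every approximation such that, for some norm convergent sequence $\{a_n\}$,*

$$\limsup f_n(a_n+y)<\infty\quad\text{for all }y\in Y. \tag{10}$$

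2) *Suppose that (9) fails for all $\rho$ and $P$. Then for any $z\in K$ and $\tau\ge0$ there is an approximation by continuous functionals, converging pointwise on a translate of $Y$, such that along a subsequence $f_n^*\to f(z)+\tau$ and the solutions of (2) converge in norm to $z$.*

*In particular, $f_n^*\to f^*$ for every approximation, with no pointwise convergence assumed, if and only if $\rho B\subset K_n+P$ for some $\rho>0$, some polytope $P$ and all large $n$.*

*Proof.* 1) Suppose that $f_n^*>\mu>f(x)$ for some $x\in K$ and all $n\in M$. The points of $K_n$ needed in (9) lie in the bounded set $\rho B-Q-P$. So, for large $r$, (9) holds with $A_n=K_n\cap(x+rB)$ in place of $K_n$.

Apply Lemma 4 and put $p_n=q_n/\|q_n\|$. Lemma 5 gives
$$\delta\max_Qq_n\le k-c_n-q_n(a_n),$$
and we also have $\min_{A_n}q_n\ge\mu-c_n$. By (8), $\max_Qp_n\to0$, $\liminf\min_{A_n}p_n\ge0$ and $\min_Pp_n\to0$. This contradicts the inequality
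$$-\rho\ge\min_{A_n}p_n-\max_Qp_n+\min_Pp_n,$$
which follows from (9). Hence $\limsup f_n^*\le f^*$, and Proposition 1 applies.

2) Let $k\in N$ and let $P$ be a symmetric polytope. There is $n\ge k$ such that $\operatorname{dist}(z,K_n)\le1/k$ and the closed convex set $K_n-z+Q+P$ does not contain $k^{-1}B$. Separation gives $p$ of norm one with
$$\sup_{K_n-z}p+\max_Qp+\max_Pp<1/k .$$
The first term is at least $-1/k$ and the other two are nonnegative. So each has modulus at most $2/k$. The pairs $(p,1/k)$ so obtained have the origin in their weak closure. Selecting a sequence as in Lemma 3, we get $M$ and functionals $p_n$ of norm one, $n\in M$, with
$$p_n\to0\ \text{ pointwise},\qquad s_n:=\sup_{K_n}p_n\to0,\qquad\max_Qp_n\to0 .$$

Take $z_n\in K_n$ with $z_n\to z$, and put
$$\eta_n=(s_n-p_n(z_n))^{1/2}+1/n,\qquad h_n(x)=\eta_n\|x-z\|-p_n(x).$$
The functional $h_n$ is coercive on $K_n$, so it attains its minimum $m_n$ over $K_n$ at some point $w_n$. We have $\eta_n\to0$, and $m_n\to0$ because $-s_n\le m_n\le h_n(z_n)$. For $x\in K_n$,
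$$h_n(x)-m_n\ge\eta_n(\|x-z\|-\gamma_n),\qquad\gamma_n:=\|z_n-z\|+\frac{s_n-p_n(z_n)}{\eta_n}\to0 .$$
In particular, $w_n\to z$. Let $L$ be the norm of a subgradient of $f$ at $z$, and define
$$g_n=\tau+(L+1)\frac{h_n-m_n}{\eta_n},\qquad f_n=f+\max\{g_n,0\}.$$
Then $f_n(w_n)=f(w_n)+\tau\to f(z)+\tau$, whereas

$$f_n(x)\ge f(z)+\tau+\|x-z\|-(L+1)\gamma_n,\qquad x\in K_n. \tag{11}$$

This gives the existence of solutions and the asserted limits of values and solutions.

To check epiconvergence, take $v_n\in B$ with $p_n(v_n)=1$. For $x\in X$ put $t_n=2(|h_n(x)|+|m_n|+\tau\eta_n)$, so that $t_n\to0$. Once $\eta_n\le1/2$, we have $h_n(x+t_nv_n)\le h_n(x)-t_n/2$, and hence $g_n(x+t_nv_n)\le0$. Thus $x+t_nv_n$ is a recovery sequence. The lower estimate and the boundedness requirement follow from $f_n\ge f$.

To obtain pointwise convergence, put $\beta_n=\eta_n+|m_n|+\max_Qp_n$, so that $\beta_n\to0$. By the Banach–Steinhaus theorem there are $a'\in X$ and $M'\subset M$ with $p_n(a')/\beta_n\to+\infty$ along $M'$. For each $y\in Y$,
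$$h_n(a'+y)-m_n\le-p_n(a')+O(\beta_n).$$
Since $\beta_n\ge\eta_n$, it follows that $g_n(a'+y)\to-\infty$ along $M'$. Keep the functionals $f_n$ for $n\in M'$ and put $f_n=f$ for all other $n$. The resulting approximation converges pointwise on $a'+Y$.

For the last assertion take $Y=\{0\}$. Then any recovery sequence $\{a_n\}$ satisfies (10). ∎

**Remark 2.** A continuous Tykhonov stabilizer does not remove the instability in part 2). Add $\alpha_n\Omega$ to $f_n$, where $\Omega\ge0$ is continuous and convex and $0\le\alpha_n\to0$. Estimate (11) persists and $\alpha_n\Omega(w_n)\to0$, so the limits are unchanged.

We now relate these results to earlier work. Theorem 1 and Corollary 2, part 1), give Theorem 1 of [3] without its assumptions that $x^*\in K_n$ and that the optimal values are bounded above. This special case can also be derived from Lemma 5 and known sum theorems, and we do not regard it as the main point. Corollary 2, part 3), shows where the assumption $x^*\in K_n$ belongs. For a unique solution and sets of infinite codimension, it is necessary and sufficient when pointwise convergence is known only at $x^*$.

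The finite dimensional theory of sums is due to McLinden and Bergstrom [4]. Infinite dimensional results are given in [5–8]. For problem (2), a typical uniform qualification condition asks that the sets $(\{f_n\le c\}\cap cB)-K_n$ contain a fixed ball about the origin. Part 1) of Theorem 2 is close to these results. The sufficiency part of Theorem 1 also applies when this condition fails: in the Example, these sets have width $O(1/n)$ in the direction $e_n$. Relations between epi- and pointwise convergence were studied in [12, 13], and a recent treatment of value functions under variational convergence is [14].

For $K_n=K$ and $Y=\{0\}$, condition (9) describes the compactly epi-Lipschitzian convex sets of Borwein, Lucet and Mordukhovich [15]. These are the sets with nonempty interior in a closed affine subspace of finite codimension. Inequalities of the type $\|p\|\le\max_Pp$ also come from that theory, where they go back to Loewen. To our knowledge, the accessibility criterion, its necessity for each fixed cost, and the converse in Theorem 2 are new. We do not claim necessity in Theorem 1 for spaces $Y$ that are not weakly compactly generated.

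## 3. PROBLEMS WITH OPERATOR CONSTRAINTS

Let $V$ be a Banach space with closed unit ball $B_V$. Let $C,C_n\subset V$ be closed convex cones, and let $F,F_n:X\to V$. As in [3], consider problems (1) and (2) with

$$K=\{x\mid -F(x)\in C\},\qquad K_n=\{x\mid -F_n(x)\in C_n\}. \tag{12}$$

Write $u\le_n v$ if $v-u\in C_n$. We impose the following conditions:

**F1)** each $F_n$ is Fréchet differentiable and convex with respect to $\le_n$, and $C_n\to C$ in the sense of Mosco;

**F2)** $F_n(x_n)\to F(x)$ whenever $x_n\to x$, and $F_n'(x)^*v^*$ converges in norm for all $x\in X$ and $v^*\in V^*$;

**F3)** there are $\rho>0$ and a polytope $P\subset X$ such that $\rho B_V\subset F_n(Q+P)+C_n$ for large $n$.

Condition F3) is a uniform regularity condition of Robinson's type [16], which uses only the directions of $Y$ and finitely many others.

**Proposition 2.** *Under F1)–F3), the sets (12) satisfy A1), after omitting finitely many indices, and they satisfy (9) with suitable $\rho$ and $P$.*

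*Proof.* The sets $K_n$ are closed and convex. The argument for weak limits is that of [3]. Let $x_n\in K_n$ and $x_n\rightharpoonup x$. By convexity,
$$F_n(x)+F_n'(x)(x_n-x)\le_nF_n(x_n)\le_n0 .$$
By F2), the left-hand side converges weakly to $F(x)$. Hence $x\in K$. By F3), $K_n$ meets the bounded set $Q+P$ for large $n$, so $K$ is nonempty too.

Let $x\in K$. Choose $c_n\in C_n$ with $c_n\to-F(x)$, and put $v_n=F_n(x)+c_n$. Then $v_n\to0$ and $F_n(x)\le_nv_n$. If $v_n=0$, then $x\in K_n$. Otherwise F3) gives $w_n\in Q+P$ with $F_n(w_n)\le_n-\rho v_n/\|v_n\|$. By convexity,
$$\frac{\rho x+\|v_n\|w_n}{\rho+\|v_n\|}\in K_n,$$
and these points converge to $x$. Thus $K_n\to K$ in the sense of Mosco, and $K$ is closed and convex.

Finally, continuous convergence at the origin gives $\delta,R>0$ such that $\|F_n\|\le R$ on $\delta B$ for large $n$. For $x\in\delta B$, choose $w\in Q+P$ with $F_n(w)\le_n-\rho F_n(x)/R$. With $t=R/(R+\rho)$ we get $(1-t)x+tw\in K_n$. Therefore
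$$(1-t)\delta B\subset K_n+Q-tP.\qquad ∎$$

**Theorem 3.** *Let the constraints be given by (12) and satisfy F1) and F2). Let $f$ be continuous, convex and coercive, and let $\{f_n\}$ be an approximation of $f$. Suppose that either*

1) *F3) holds, and (10) holds for some norm convergent sequence $\{a_n\}$; or*

2) *$\dim V<\infty$ and $0\in\operatorname{int}(F(X)+C)$.*

*Then $f_n^*\to f^*$, and all weak limit points of solutions of (2) solve (1).*

*Proof.* In case 1), combine Proposition 2, Theorem 2 and Proposition 1.

In case 2), take a simplex in $V$ with the origin in its interior and with vertices $F(x_i)+c_i$, $c_i\in C$. Let $P$ be the convex hull of the points $x_i$. The sets $F_n(P)+C_n$ are convex, and they contain points converging to each of these vertices. Hence they contain a fixed ball about the origin for large $n$. So F3) holds with $Y=\{0\}$, and (10) holds for any recovery sequence. Case 1) now applies. ∎

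Theorem 2 of [3] uses Fredholm conditions on the derivatives and continuous convergence of the costs. Theorem 3 uses a regularity condition instead, and needs only the bound (10) along $Y$. For finitely many scalar constraints that are regular in the limit problem, it needs no pointwise condition on the costs.
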